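# How Much Dropout Can a Loop Invariant Survive?

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-driven methods find the equality invariants of a loop as linear relations among monomials in the program variables. Gated Continuous Logic Networks add *term dropout*, which shows each neuron only a random subset of the monomials. If too many are dropped, no invariant is left to learn. We ask where this happens as the maximum degree $D$ grows.

We prove a counting law for loops whose states have an irreducible Zariski closure, of any dimension. Up to a lower-order error, the number of surviving invariants is the largest amount by which a fixed set of terms is oversampled. The law holds if and only if the invariant ideal is not generated by binomials. For curves, under a mild nondegeneracy condition, we prove that the first invariant appears at a sharp threshold, given by a Cheeger constant. For a plane curve of degree $\ell$ whose Newton polygon has area $a>0$, the threshold is $(\ell+\sqrt{2a})D/2$ retained terms. For the benchmark loop that sums cubes this is about $2.71D$, although its terms span a space of dimension about $4D$.

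## 1 Introduction

Verifying a numerical loop often requires polynomial equalities that hold at every iteration. A common way to find them is to evaluate all monomials up to some degree on program traces and fit linear relations [11, 13]. The Gated Continuous Logic Network (G-CLN) of Yao, Ryan, Wong, Jana and Gu [15] first deletes a random set of terms from each neuron. Those authors note that this can leave a neuron with nothing valid to learn, and they use gates to switch such neurons off. They do not ask at what dropout rate it happens.

Consider their example `ps4`:

```
x = 0; y = 0;
while (y < k) { y++; x += y*y*y; }
```

Its equality invariants in $x,y$ are the multiples of $4x-y^4-2y^3-y^2$. There are about $D^2/2$ terms of degree at most $D$, and about $D^{3/2}$ of them must be retained before a monomial multiple of this polynomial is likely to survive. However, the terms span only about $4D$ dimensions as functions on the states, so some invariant must survive much earlier. We show that the true threshold is $(2+1/\sqrt2)D$ terms.

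The problem poses three challenges. (i) *Little randomness.* The coefficients are fixed by the program, and only the exponents are random. (ii) *Long relations.* The classical Wronskian bound [3, 14] excludes only relations with $O(\sqrt D)$ terms. (iii) *Uneven redundancy.* Part of the dictionary can become dependent well before the whole is spanned. We address them with three developments.

**Absorption.** Suppose every monomial in a large ball has a fixed positive chance of lying in the span of the sample. We show that the span then contains almost all of the space that the ball spans.

**Counting law.** Absorption lets us replace the random problem by a deterministic maximization over sets of terms.

**Cheeger threshold.** On a curve, the rank of a region of exponents behaves like a perimeter. The maximization then becomes an isoperimetric problem.

In summary, our contributions are as follows:

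- We determine the number of surviving invariants, up to a lower-order error, for every irreducible variety that is not binomial, and we show that this exception is necessary (Theorem 4.1).
- We find the sharp threshold for the first invariant on a curve, and show that all invariants surviving at this scale are long (Theorem 5.1).
- We give closed forms for plane curves (Theorem 5.4) and for a class of hypersurfaces in every dimension (Corollary 4.4).

§2 fixes the model and §3 outlines the argument. §4 proves the counting law, §5 treats curves, and §6 computes thresholds for benchmark loops. Related work is in §7 and open problems are in §8. The longer proofs are in the appendices.

## 2 Background

### 2.1 Invariants and Rank

Let $X\subseteq\mathbb C^n$ be the Zariski closure of the states at the loop head. We assume that $X$ is irreducible of dimension $d$, with $1\le d<n$, and that no variable vanishes identically on it. Let $I$ be its ideal in the Laurent polynomial ring, $R$ the quotient ring, and $K$ the fraction field of $R$.

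For $U\subseteq\mathbb R^n$, let $W(U)\subseteq R$ be the span of the monomials $x^m$ with $m\in U\cap\mathbb Z^n$, and put $r(U)=\dim W(U)$. For finite $U\subseteq\mathbb Z^n$, the invariants supported on $U$ form a space of dimension
$$\operatorname{inv}(U)=|U|-r(U).$$
Rank is unchanged by lattice translations. By the growth of the Hilbert function, a ball of radius $L$ has rank $O((1+L)^d)$. We write $B_L$ for the Euclidean ball of radius $L$ about the origin.

The *stabilizer* of $X$ is the group of coordinate rescalings in $(\mathbb C^*)^n$ that preserve $X$. We call $X$ *binomial* if $X\cap(\mathbb C^*)^n$ is a coset of a subtorus, or equivalently if $I$ is generated by binomials.

### 2.2 Term Dropout

Let $\Delta=\{p\in\mathbb R^n_{\ge0}:\sum p_i\le1\}$ and $M_D=D\Delta\cap\mathbb Z^n$. A *$q$-sample* of a set retains each element independently with probability $q$. Dropout at rate $1-q$ gives a neuron a $q$-sample $S$ of $M_D$. We take
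$$q=cD^{d-n}$$
with $c>0$ fixed, so that $|S|$ and $r(M_D)$ both have order $D^d$. Limits are taken as $D\to\infty$, and "w.h.p." means with probability tending to one.

We use two standard facts about a random set $S$ with independent memberships [2]. By *Harris's inequality*, increasing events are positively correlated. By the *Efron–Stein inequality*, a function that changes by at most one when an element is added has variance at most $\mathbb E|S|$.

## 3 Workflow

For any fixed $U\subseteq M_D$, we have $\operatorname{inv}(S)\ge|S\cap U|-r(U)$. Hence
$$\mathbb E\operatorname{inv}(S)\ \ge\ \max_{U\subseteq M_D}\bigl(q|U|-r(U)\bigr).\tag{1}$$
The rest of the argument has three stages. (i) We construct a union of boundedly many cubes for which (1) is nearly tight. (ii) For curves, we bound the rank of this union from below by perimeters, which gives $\operatorname{inv}(S)=o(D)$ below the threshold. (iii) We show that slightly more dropout destroys the remaining invariants.

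## 4 Theory

### 4.1 The Counting Law

**Theorem 4.1.** *If $X$ is not binomial, then for every $c>0$,*
$$\operatorname{inv}(S)=\max_{U\subseteq M_D}\bigl(q|U|-r(U)\bigr)+o(D^d),$$
*both in expectation and in probability. If $X$ is binomial, this fails for every $c>0$.*

A *random span* is a space $V=W(S)$, where $S$ is a random subset of a finite part of $\mathbb Z^n$ with independent memberships. It is *$\delta$-rich* on a set $B$ if $\Pr[x^m\in V]\ge\delta$ for all $m\in B\cap\mathbb Z^n$.

**Lemma 4.2 (Absorption).** *Suppose $X$ has finite stabilizer. For all $\delta,\varepsilon>0$ there is $\delta'>0$ such that the following holds for all large $\rho$. If a random span $V$ is $\delta$-rich on $B_{2\rho}$, then with probability at least $\delta'$ the space $W(B_\rho)$ has dimension at most $\varepsilon\rho^d$ modulo $V$.*

*Proof.* See Appendix A. ∎

A *grid cube of side $k$* is a set $kz+\{0,\dots,k-1\}^n$ with $z\in\mathbb Z^n$.

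**Proposition 4.3.** *Suppose $X$ has finite stabilizer, and fix $c,\varepsilon>0$. There is $\eta\in(0,\varepsilon)$ such that the following holds for all large $D$. Let $P\subseteq B_D$ be convex, and let $S$ be a $q$-sample of $E=P\cap\mathbb Z^n$. Then some union $U$ of grid cubes of side $\lceil\eta D\rceil$, each meeting $E$, satisfies*
$$\mathbb E\,r(S)\ge r(U)+q|E\setminus U|-\varepsilon D^d.$$

*Proof.* Let $\delta$ be the reciprocal of a large integer, and put $\eta=\delta^3$. Constants in $O(\cdot)$ do not depend on $\delta$ or $P$. Let $S_t$ be a $tq$-sample of $E$, and define
$$\psi(t)=\mathbb E\,r(S_t),\qquad F_t=\{m\in E:\Pr[x^m\in W(S_t)]\ge\delta\}.$$
The sets $F_t$ increase with $t$. So there are $t$ and $t'=t+\delta^2$ in $[1-\delta,1]$ with $|F_{t'}\setminus F_t|\le\delta|E|$. Let $U$ be the union of the grid cubes that meet $F_t$.

**Adding $U$ costs little.** Put $\rho=2\sqrt n\,\eta D$. Extend $S_t$ to a $tq$-sample $S^+$ of the lattice points within distance $2\rho$ of $P$. By convexity, $\mathbb E|S^+\setminus S_t|=O(\eta D^d)$.

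Let $Q$ be a cube of $U$, and choose $m\in Q\cap F_t$. For each lattice vector $z\in B_{2\rho}$, the set $S^+\cap(E+z)$ has the law of $S_t+z$. Thus $W(S^+)$ is $\delta$-rich on $m+B_{2\rho}$, and $Q\subseteq m+B_\rho$.

Put $Y=r(S^+\cup Q)-r(S^+)$. For any $\varepsilon'>0$, Lemma 4.2 gives $\Pr[Y\le\varepsilon'D^d]\ge\delta'$ with $\delta'$ independent of $D$. Since $\operatorname{Var}Y=O(D^d)$, Chebyshev's inequality forces $\mathbb EY=o(D^d)$. The number of cubes is bounded independently of $D$, so for large $D$,
$$\mathbb E\,r(S_t\cup U)\le\psi(t)+O(\eta D^d).\tag{2}$$

**Terms outside $U$ are nearly independent.** Let $G(s)=\mathbb E\,r(S_s\cup U)$. Its derivative is
$$G'(s)=q\sum_{m\in E}\Pr\bigl[x^m\notin W((S_s\setminus\{m\})\cup U)\bigr],$$
so $G$ is concave. The same formula without $U$ gives $\psi'(s)\ge(1-\delta)q|E\setminus F_{t'}|$ for $s\le t'$. This is at least $q|E\setminus U|-O(\delta D^d)$. By concavity and (2),
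$$\frac{G(t)-r(U)}{t}\ge\frac{G(t')-G(t)}{\delta^2}\ge\frac{\psi(t')-\psi(t)-O(\eta D^d)}{\delta^2}\ge q|E\setminus U|-O(\delta D^d).$$
Using (2) again, $\psi(1)\ge\psi(t)\ge r(U)+q|E\setminus U|-O(\delta D^d)$. Now take $\delta$ small. ∎

*Proof of Theorem 4.1.* The variance of $\operatorname{inv}(S)$ is $O(D^d)$, so it suffices to treat the expectation. Let $s$ be the dimension of the stabilizer.

**Case $s=0$.** Proposition 4.3 gives $\mathbb E\operatorname{inv}(S)\le q|U\cap M_D|-r(U\cap M_D)+\varepsilon D^d$, which matches (1).

**Case $0<s<d$.** After a unimodular change of exponents, the torus part of $X$ is $X'\times(\mathbb C^*)^s$, where $X'$ has finite stabilizer and the same codimension. Fixing the last $s$ exponents cuts the dictionary into $O(D^s)$ convex slices of radius $O(D)$. Rank is additive over the slices, and so are both sides of (1). Proposition 4.3 for $X'$ gives an error $o(D^{d-s})$, uniformly over the slices.

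**Case $s=d$.** This is the binomial case. The monomials of $M_D$ fall into $O(D^d)$ proportionality classes, of sizes $n_i=O(D^{n-d})$, and rank counts the classes that a set meets. The two sides of (1) therefore differ by
$$\sum_i\Bigl(\min(1,qn_i)-\bigl(1-(1-q)^{n_i}\bigr)\Bigr).$$
Every summand is nonnegative. Since $\sum n_i=\Theta(D^n)$, there are $\Omega(D^d)$ classes with $qn_i$ in a fixed compact subinterval of $(0,\infty)$. Each of them contributes at least a positive constant. ∎

### 4.2 Hypersurfaces with a Full Newton Simplex

For some varieties, no part of the dictionary becomes dependent early.

**Corollary 4.4.** *Let $X$ be defined by an irreducible polynomial $f$ of degree $\ell$ in $n\ge2$ variables, in which $1,x_1^\ell,\dots,x_n^\ell$ all occur. Then $\operatorname{inv}(S)/D^{n-1}\to\max(c-n\ell,0)/n!$ in probability.*

*Proof.* Homogenize with a variable $x_0$. For $U\subseteq M_D$, let $H$ be the space of forms $g$ of degree $D-\ell$ such that $fg$ is supported on $U$. It has dimension $k=\operatorname{inv}(U)$.

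For each $0\le i\le n$, take a monomial order that first compares $x_i$-degrees. Let $s_i$ be the total $x_i$-degree of the $k$ leading monomials of $H$. These monomials maximize the total among all $k$-sets of monomials whose coefficients are independent functionals on $H$. Comparing with one fixed such set gives $\sum_is_i\ge(D-\ell)k$.

The leading monomials of $fH$ are $k$ distinct elements of $U$, so $\sum_{m\in U}m_i\ge s_i+\ell k$. Summing over $i$ gives $D|U|\ge(D+n\ell)k$, that is,
$$r(U)\ge\frac{n\ell}{D+n\ell}|U|.$$
This is asymptotically an equality for $U=M_D$. Now apply Theorem 4.1. ∎

## 5 Critical Dropout Rates for Curves

Let $d=1$. Let $\Sigma$ be the finite set of places of $K$ at which some $x_i$ has a zero or a pole, and put $a_v=-(v(x_1),\dots,v(x_n))$. For nonempty compact $P\subseteq\mathbb R^n$, define
$$\operatorname{per}(P)=\sum_{v\in\Sigma}\max_{p\in P}\langle a_v,p\rangle .$$
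Since $\sum a_v=0$, this is nonnegative and translation invariant. For nonempty finite $U\subseteq\mathbb Z^n$, the space $W(U)$ lies in the Riemann–Roch space of a divisor of degree $\operatorname{per}(U)$. Hence
$$r(U)\le\operatorname{per}(U)+1.\tag{3}$$
The *Cheeger constant* of $X$ is
$$h=\inf\{\operatorname{per}(P)/\operatorname{vol}(P):P\subseteq\Delta\text{ a convex body}\}.$$

### 5.1 The Sharp Threshold

Let $n_0$ be the dimension of the span of the $a_v$. We call $X$ *nondegenerate* if $n_0\ge3$ or $n_0=n=2$. In all other cases, the expected number of pairs of proportional terms in $S$ has order $D^{2-n_0}$ and does not tend to zero.

**Theorem 5.1.** *Let $X$ be a nondegenerate curve and $q=cD^{1-n}$. The following hold w.h.p.*

1. *If $c<h$, no nonzero invariant survives.*
2. *If $c>h$, then $\operatorname{inv}(S)=\Omega(D)$.*
3. *For every $c$, each nonzero surviving invariant has $\Omega(D^{1/9})$ terms.*

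The proof uses two lemmas about such curves, both proved in Appendix B.

**Lemma 5.2.** *If $U$ is a union of $k$ grid cubes, the cubes can be partitioned into groups, with unions $U_1,\dots,U_p$, such that $r(U)\ge\sum_j\operatorname{per}(U_j)-O_k(1)$.*

**Lemma 5.3.** *For every $c$ there is $\kappa$ such that w.h.p. all $T\subseteq S$ satisfy $\operatorname{inv}(T)\le\kappa|T|^{9/8}D^{-1/8}$.*

*Proof of Theorem 5.1.* For (2), choose $P$ with $c\operatorname{vol}(P)>\operatorname{per}(P)$ and apply (3) to $DP\cap\mathbb Z^n$. For (3), apply Lemma 5.3 to the support of an invariant.

For (1), we first show that $\mathbb E\operatorname{inv}(S)=o(D)$. The stabilizer is finite because $n_0\ge2$. Take $U$ from Proposition 4.3 and split it by Lemma 5.2. The convex hull of $U_j$ lies in a translate of $(1+O(\varepsilon))D\Delta$ and has volume at least $(1-o(1))|U_j|$. For small $\varepsilon$, the definition of $h$ therefore gives $\operatorname{per}(U_j)\ge q|U_j|$. So $r(U)\ge q|U|-O_\varepsilon(1)$, and $\mathbb E\operatorname{inv}(S)\le\varepsilon D+O_\varepsilon(1)$.

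Now fix $c'\in(c,h)$ and draw a sample $S'$ with parameter $c'$. W.h.p. it satisfies Lemma 5.3 and has $\operatorname{inv}(S')=o(D)$. Condition on such an $S'$, and give its elements independent exponential lifetimes of mean one.

Suppose the current set has $k\ge1$ independent invariants. The union $T$ of their supports has $\operatorname{inv}(T)=k$, so $|T|\ge(k/\kappa)^{8/9}D^{1/9}$. The death of any element of $T$ lowers $k$ by one. Hence the expected time until no invariant remains is at most
$$\sum_{k=1}^{\operatorname{inv}(S')}(\kappa/k)^{8/9}D^{-1/9}=O\bigl((\operatorname{inv}(S')/D)^{1/9}\bigr)=o(1).$$
So w.h.p. none remains at time $\log(c'/c)$. Unconditionally, the set alive at that time has the law of $S$. ∎

### 5.2 Plane Curves

**Theorem 5.4.** *Let $X$ be defined by an irreducible $f\in\mathbb C[x,y]$ of degree $\ell$, whose Newton polygon $N$ has positive area. Then $X$ is nondegenerate and*
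$$h=\ell+\sqrt{2\operatorname{area}(N)}.$$

*Proof.* Write $(P,Q)=\operatorname{area}(P+Q)-\operatorname{area}(P)-\operatorname{area}(Q)$, and put $\alpha=\sqrt{2\operatorname{area}(N)}$. By the Newton–Puiseux theorem, each $a_v$ is an outer normal to an edge of $N$, and the $a_v$ belonging to one edge sum to a vector as long as that edge. Thus $n_0=2$ and $\operatorname{per}(P)=(P,N)$ for convex $P$. Also $(\Delta,\Delta)=1$, $(\Delta,N)=\ell$ and $(N,N)=\alpha^2$.

**Upper bound.** The body $N+\alpha\Delta$ lies in $(\ell+\alpha)\Delta$. Its area and its value of $\operatorname{per}$ both equal $\alpha^2+\alpha\ell$. Shrinking it by the factor $\ell+\alpha$ gives $h\le\ell+\alpha$.

**Lower bound.** Let $P\subseteq\Delta$ have area $a>0$, and put $s=(P,\Delta)\le1$. By Minkowski's inequality [12], the bilinear form $(\cdot,\cdot)$ is negative semidefinite on the orthogonal complement of $\Delta$. Apply Cauchy–Schwarz there to $P-s\Delta$ and $N-\ell\Delta$, and then the AM–GM inequality:
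$$s\ell-\operatorname{per}(P)\le\sqrt{(s^2-2a)(\ell^2-\alpha^2)}\le\frac{(s^2-2a)(\ell+\alpha)}{2s}+\frac{s(\ell-\alpha)}2=s\ell-\frac{a(\ell+\alpha)}s.$$
Hence $\operatorname{per}(P)\ge(\ell+\alpha)a$. ∎

## 6 Evaluation

We evaluate Theorem 5.4 on the power-sum loops of the benchmark used in [15]. The loop `ps`$\ell$ maintains $x=\sum_{i=1}^y i^{\ell-1}$, and we use the variables $x,y$. The threshold $c=h$ corresponds to $hD/2$ retained terms. Entries involving $D$ are leading terms.

| Problem | Invariant | area$(N)$ | $h$ | Threshold | $r(M_D)$ |
|---|---|---|---|---|---|
| ps2 | $2x=y^2+y$ | $1/2$ | $3$ | $1.5D$ | $2D$ |
| ps3 | $6x=2y^3+3y^2+y$ | $1$ | $3+\sqrt2$ | $2.21D$ | $3D$ |
| ps4 | $4x=y^4+2y^3+y^2$ | $1$ | $4+\sqrt2$ | $2.71D$ | $4D$ |
| ps5 | $30x=6y^5+15y^4+10y^3-y$ | $2$ | $7$ | $3.5D$ | $5D$ |
| ps6 | $12x=2y^6+6y^5+5y^4-y^2$ | $2$ | $8$ | $4D$ | $6D$ |

By Theorem 5.4, the last two columns agree for a plane curve only when $N=\ell\Delta$.

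The cube and square-root loops in Figure 1 of [15], restricted to the variables they update, trace the curves $(t,t^3,3t^2+3t+1,6t+6)$ and $(t,2t+1,(t+1)^2)$. Both have $n_0=3$, so Theorem 5.1 applies to them.

One purpose of dropout in [15] is to favor simple invariants. Part 3 of Theorem 5.1 shows that, near the critical rate, only long invariants are available. Our results concern what a neuron can express for large $D$. They do not address the convergence of training, or the best rate at the small degrees used in [15].

## 7 Related Work

**Data-Driven Invariant Inference.** Nguyen et al. [11] and Sharma et al. [13] recover equalities as linear relations among monomials. Term dropout is due to Yao et al. [15], who study it by ablation. We know of no earlier analysis of its threshold.

**Vanishing Sums.** The closest prior bound is due to Brownawell and Masser [3] and Voloch [14]. On a curve of genus $\mathfrak g$, a minimal dependent set $T$ of monomials satisfies $\operatorname{per}(T)\le(2\mathfrak g-2+|\Sigma|)\binom{|T|-1}2$. Granville [7] sharpens this, but his bound is still quadratic when the terms have distinct valuations. Appendix B uses the same Wronskian formula. Combined with absorption, it reaches linearly many random terms, with the optimal constant.

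**Random Supports.** De Loera et al. [6] use our sampling model to study the ideal that the sample generates. Altman and Tung [1] obtain sharp thresholds when points over a finite field are sampled instead of terms. Theorem 4.1 resembles a capacity theorem for an erasure channel, and differentiating the expected rank is standard in that setting. The method of Kudekar et al. [10] uses a doubly transitive symmetry group, which $M_D$ lacks.

**Unique Continuation.** Buhovsky, Logunov, Malinnikova and Sodin [4] use the fact that a discrete harmonic function vanishing on two adjacent diagonals is, up to sign, a low-degree polynomial on nearby ones. Lemmas A.3 and A.4 build on this idea.

**Cheeger Sets.** Planar convex Cheeger problems were solved by Kawohl and Lachand-Robert [8] and, for general norms, by Kawohl and Novaga [9]. The optimal body in Theorem 5.4 has the form they found. Similar ratios occur as the minimal slopes of Datar, Mete and Song [5]. Our contribution here is the identification of this ratio with the dropout threshold.

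## 8 Conclusion

For every irreducible variety that is not binomial, dimension counting determines how many invariants survive term dropout, up to a lower-order error. For nondegenerate curves, the first invariant appears at a Cheeger constant. For $d\ge2$ we have not located the first invariant, nor shown that convex sets always suffice in Theorem 4.1. These questions remain open, as does the case of reducible varieties, which arise from disjunctive invariants.

## A Proof for Lemma 4.2

Fix $\delta$, and write $V_L=V\cap W(B_L)$. We say that a statement holds *often* if there is $\delta'>0$ such that it has probability at least $\delta'$, for all large $L$ and all random spans $V$ that are $\delta$-rich on $B_L$. All our events are increasing, so by Harris's inequality any bounded number of them can be combined.

Call a unit vector $w\in\mathbb R^n$ *good* if, for some $\gamma,C>0$, it often holds that
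$$W(B_{\gamma L})\subseteq V+W\bigl(\{m\in B_{CL}:\langle w,m\rangle\ge3\gamma L\}\bigr).\tag{4}$$
In §A.1 and §A.2 we show that $w$ is good whenever its coordinates span a $\mathbb Q$-vector space of dimension $s\ge d$. In §A.3 we use good directions to push monomials toward the origin.

### A.1 Valuations in a Fixed Direction

Fix such a $w$, and call $\langle w,m\rangle$ the *weight* of $x^m$. Constants may depend on $w$. After a unimodular change of exponents, monomials have the form $u^ay^\beta$, where the $s$ variables $u_i$ have rationally independent weights and the $n-s$ variables $y_i$ have weight zero.

The lowest-weight part of a nonzero Laurent polynomial has the form $u^ap(y)$. The polynomials $p$ that arise from elements of $I$, together with zero, form an ideal $J\subseteq\mathbb C[y^{\pm1}]$. For $f\in R$, let $\operatorname{ord}f$ be the supremum of the $t$ such that $f$ is a combination of monomials of weight at least $t$.

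**Lemma A.1.** *There is $C$ with the following property. If $L\ge1$, $0\le t\le L$, $f\in W(B_L)$ and $\operatorname{ord}f>t$, then $f\in W(\{m\in B_{CL}:\langle w,m\rangle\ge t\})$.*

*Proof.* Let $\|p\|$ be the largest $\ell^1$-norm of an exponent of $p$. Take a graded Gröbner basis of the preimage of $J$ in the polynomial ring on the symbols $y_i$ and $y_i^{-1}$. It gives $p_1,\dots,p_k\in J$ such that every $p\in J$ equals $\sum q_ip_i$ with $\|q_i\|\le\|p\|$. Choose $P_i\in I$ with lowest part $p_i$. All other terms of the $P_i$ have weight at least some $c_0>0$ and norm at most some $C_0$.

Represent $f$ by a Laurent polynomial supported on $B_L$. While its lowest part $u^ap$ has weight below $t$, we have $p\in J$, and we subtract $u^a\sum q_iP_i$. This raises the lowest weight. It does not increase the maximum over the support of
$$\text{norm}-(C_0/c_0)\cdot\text{weight},$$
which is initially $O(L)$. New monomials have weight at most $t+O(1)$, so all norms remain $O(L)$. Only finitely many weights can then occur, and the process terminates. ∎

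If $1\in J$, then $\operatorname{ord}1>0$, so every element has infinite order. Lemma A.1 then shows that $w$ is good. Assume from now on that $1\notin J$.

**Lemma A.2.** *We have $s=d$, and there are finitely many fields $A_b\supseteq K$ with real valuations $\nu_b$ such that:*

- *each $\nu_b$ is trivial on $\mathbb C$, has residue field $\mathbb C$, and takes values in the $\mathbb Q$-span of the weights;*
- *$\nu_b(x^m)=\langle w,m\rangle$ for all $m$;*
- *$\operatorname{ord}f\ge\min_b\nu_b(f)-O(1)$ for all $f\in R$.*

*Proof.* Let $T$ be a set of $y$-monomials that forms a basis modulo $J$. A nonzero Laurent polynomial $\sum_{\tau\in T}\phi_\tau(u)\tau$ has lowest part $u^ap$ with $p\notin J$. Its order in $R$ therefore equals its lowest weight, and in particular it is nonzero in $R$. So the $u_i$ are algebraically independent, $s=d$, and $|T|\le[K:\mathbb C(u)]<\infty$.

Every element of $J$ has order at least $c_0$. Reducing modulo $J$ repeatedly shows that the sums above are dense in $R$ for $\operatorname{ord}$. The completion $A$ of $R$ is thus an algebra with basis $T$ over the completion $\mathbb F$ of $\mathbb C[u^{\pm1}]$. Here $\mathbb F$ consists of the series with finitely many terms below each weight. It is a complete valued field with residue field $\mathbb C$.

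The algebra $A$ is a quotient of $R\otimes_{\mathbb C[u^{\pm1}]}\mathbb F=K\otimes_{\mathbb C(u)}\mathbb F$. By separability, it is a product of finite field extensions $A_b$ of $\mathbb F$, each containing $K$. Let $\nu_b$ extend the valuation of $\mathbb F$. This gives the first property. All norms on a finite-dimensional $\mathbb F$-space are equivalent, so $\operatorname{ord}$ and $\min_b\nu_b$ differ by $O(1)$. This gives the third. Applying it to $x^{tm}$ as $t\to\pm\infty$ gives the second. ∎

### A.2 Approximating Monomials by the Sample

**Lemma A.3.** *Let $\zeta_1,\dots,\zeta_p\in\mathbb C^*$ be distinct, and let $T\subseteq\mathbb N$ have at least $pk$ elements. Then the powers $Z^{t+i}$, for $t\in T$ and $0\le i<p$, span $\mathbb C[Z]/\prod_l(Z-\zeta_l)^k$.*

*Proof.* A nonzero functional on the quotient has the form $Z^t\mapsto\sum_lP_l(t)\zeta_l^t$ with $\deg P_l<k$. Suppose it kills all the given powers, and let $P_1,\dots,P_{p'}$ be its nonzero coefficients. The determinant of $(P_l(t+i)\zeta_l^i)_{0\le i<p',\,l\le p'}$ then vanishes for all $t\in T$. But it is a polynomial in $t$ of degree less than $pk$, whose leading coefficient is a nonzero multiple of a Vandermonde determinant. This is a contradiction. ∎

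Let $A'$ be the product of a nonempty subfamily of the $A_b$, with $R$ embedded diagonally. Let $A'_t$ consist of the elements with valuation at least $t$ in every factor. Call a fixed set $Y\subseteq A'$ *reachable* if, for some $\gamma>0$, it often holds that $Y\subseteq V_L+A'_{\gamma L}$.

The set $\{1\}$ is reachable, and so are spans of finite unions of reachable sets. If $|m|\le L/2$, then $x^{-m}V$ is $\delta$-rich on $B_{L/2}$. Applying the definition at scale $L/2$ gives the following rule.

**Translation rule.** If $Y$ is reachable, there are $\theta_0,\gamma,\delta'>0$ such that each event $x^mY\subseteq V_L+A'_{\gamma L}$ with $|m|\le\theta_0L$ has probability at least $\delta'$.

Let $e\in A'$ be a nonzero idempotent. Its *support* is the set of factors in which it equals one. Let $\Gamma\subseteq\mathbb Z^n$ be a submonoid of nonnegative weights. We call $(e,\Gamma)$ reachable if $eW(\Gamma)$ is reachable.

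**Lemma A.4.** *Let $(e,\Gamma)$ be reachable, and let $0\ne f\in W(\Gamma)$. Suppose $a\in\mathbb Z^n$ satisfies $\langle w,a\rangle=\min_b\nu_b(f)$, with the minimum over the support of $e$. Then $(e',\Gamma+\mathbb Na)$ is reachable for some nonzero idempotent $e'$, supported on factors of $e$ that attain the minimum.*

*Proof.* Put $z=fx^{-a}$. It has nonnegative valuation on the support of $e$. Let $\zeta_1,\dots,\zeta_p$ be its distinct nonzero residues there, so $p\ge1$. Let $e'$ select the factors of $e$ with residue $\zeta_1$.

We have $z^teW(\Gamma)\subseteq x^{-ta}eW(\Gamma)$. By the translation rule, for some $\theta,\gamma,\delta'>0$, each event
$$\mathcal E_t:\quad z^teW(\Gamma)\subseteq V_L+A'_{\gamma L}\qquad(0\le t\le3\theta L)$$
has probability at least $\delta'$. Let $T$ be the set of integers $t\in[\theta L,2\theta L]$ for which $\mathcal E_t,\dots,\mathcal E_{t+p-1}$ all hold. By Harris's inequality, each such integer lies in $T$ with probability at least $(\delta')^p$. So with probability at least $(\delta')^p/2$, the set $T$ contains at least a fraction $(\delta')^p/2$ of them. On this event $|T|\ge pk$, where $k=\lfloor\theta'L\rfloor$ for a constant $\theta'\in(0,\theta)$.

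Work on this event, and fix $j\ge0$ and $m\in\Gamma$. Lemma A.3 gives a combination $Q$ of the powers $Z^{t+i}$ such that
$$Z^jQ\equiv1\pmod{(Z-\zeta_1)^k},\qquad Q\equiv0\pmod{(Z-\zeta_l)^k}\quad(l\ge2).$$
Also $Z^k$ divides $Q$, which handles the factors where $z$ has residue zero. Hence $ez^jQ(z)-e'\in A'_{c_1k}$, for some $c_1>0$ that depends only on $z$. Multiplying by $x^{m+ja}$, which has nonnegative weight, gives
$$e'x^{m+ja}\equiv Q(z)\,e\,x^mf^j\pmod{A'_{c_1k}}.$$
Since $x^mf^j\in W(\Gamma)$, the right side lies in $V_L+A'_{\gamma L}$. The event and the constants do not depend on $j$ or $m$. ∎

**Lemma A.5.** *For some nonzero idempotent $e\in A'$ and some $\gamma\in(0,1]$, it often holds that $eW(B_{\gamma L})\subseteq V_L+A'_{\gamma L}$.*

*Proof.* The pair $(1,\{0\})$ is reachable. Choose a reachable $(e,\Gamma)$ with the support of $e$ as small as possible, and then with the rank $\lambda$ of $\Gamma$ as large as possible. Let $\Lambda=\operatorname{span}_{\mathbb Q}(\Gamma)\cap\mathbb Z^n$. Every application of Lemma A.4 to this pair must have $e'=e$ and $a\in\Lambda$.

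Taking $f=1$ shows that $\Lambda$ contains all exponents of weight zero. The weights of $\Lambda$ therefore span a $\mathbb Q$-space $H$ of dimension $\lambda-(n-d)$. Now fix $b$ in the support of $e$. Lemma A.4 applies to some positive power of any nonzero $f\in W(\Gamma)$, so $\nu_b(f)\in H$. The same holds on the fraction field $K'$ of the ring $W(\Gamma)$.

There are $n-\lambda$ monomials whose weights are independent modulo $H$. They are algebraically independent over $K'$, since the terms of a polynomial relation would have distinct valuations. Consider the projection of $X\cap(\mathbb C^*)^n$ to $\operatorname{Hom}(\Lambda,\mathbb C^*)$. Its general fiber has dimension at least $n-\lambda$, so it is a full coset of the kernel, a subtorus of dimension $n-\lambda$. That subtorus stabilizes $X$. Since the stabilizer is finite, $\lambda=n$.

Choose independent $g_1,\dots,g_n\in\Gamma$, and let $\sigma$ be their real cone. Finitely many translates of $\Gamma$ cover $\sigma\cap\mathbb Z^n$, so $eW(\sigma)$ is reachable. Apply the translation rule with $m=-\lfloor\theta L\rfloor\sum g_i$ for a small $\theta>0$. The set $m+\sigma$ contains $B_{\gamma L}$ for some $\gamma>0$. ∎

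**Lemma A.6.** *For some $\gamma\in(0,1]$, it often holds that $W(B_{\gamma L})\subseteq V_L+A'_{\gamma L}$.*

*Proof.* We use induction on the number of factors, the case of no factors being trivial. Take $e$ and $\gamma_1$ from Lemma A.5. Apply the induction hypothesis, with constant $\gamma_2$, to the factors outside $e$ at scale $L'=\gamma_1L$. The two events often hold together.

Let $g\in W(B_{\gamma_2L'})$. There is $g_1\in V_{L'}$ such that $g-g_1$ has valuation at least $\gamma_2L'$ outside $e$. Since $g-g_1\in W(B_{L'})$, there is $g_2\in V_L$ with $e(g-g_1)-g_2\in A'_{L'}$. Then $g-g_1-g_2\in A'_{\gamma_1\gamma_2L}$. ∎

Now take all the factors. By Lemmas A.6 and A.2, it often holds that every element of $W(B_{\gamma L})$ is congruent modulo $V$ to an element of $W(B_L)$ of order greater than $\gamma L/2$. Lemma A.1 gives (4) with $\gamma/6$ in place of $\gamma$. So $w$ is good.

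### A.3 Moving Toward the Origin

If (4) holds for $w$, it holds for every $w'$ with $|w'-w|\le\gamma/C$, after replacing $\gamma$ by $2\gamma/3$. So the good directions form an open set, and the constants can be chosen uniformly on its compact subsets.

The set $Z=\{0\}\cup\{-tw:w\text{ not good},\ 0\le t\le1\}$ is compact. By §A.1 and §A.2, it lies in a countable union of rational subspaces of dimension less than $d$. It can therefore be covered by finitely many open balls whose radii satisfy $\sum r_i^d\le\varepsilon'$, for any given $\varepsilon'>0$. Let $O$ be their union. For small $\varepsilon'$ and large $\rho$,
$$r(\rho O)\le\sum_iO\bigl((1+r_i\rho)^d\bigr)\le\varepsilon\rho^d.$$

On $B_1\setminus O$, the norm $|z|$ is bounded below and the direction $-z/|z|$ ranges over a compact set of good directions. Take uniform constants $\gamma,C$ for these directions, and put $L=\theta\rho$ for a small constant $\theta\le1$. Choose a maximal $\gamma L$-separated set of lattice points in $B_\rho\setminus\rho O$. Its size is bounded independently of $\rho$.

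For each chosen point $z$, the space $x^{-z}V$ is $\delta$-rich on $B_L$. By Harris's inequality, with probability bounded below, (4) holds for $x^{-z}V$ and $w=-z/|z|$ simultaneously for all chosen $z$. If $\theta$ is small enough, every exponent $m$ on the right side of (4) satisfies
$$|z+m|^2\le|z|^2-6\gamma L|z|+C^2L^2\le(|z|-2\gamma L)^2.$$
Every lattice point of $B_\rho\setminus\rho O$ is within $\gamma L$ of some chosen $z$. Modulo $V$, its monomial is thus a combination of monomials whose exponents have strictly smaller norm. Induction on the norm gives $W(B_\rho)\subseteq V+W(\rho O)$, which proves Lemma 4.2. ∎

## B Proofs for Lemmas 5.2 and 5.3

Let $K$ have genus $\mathfrak g$, and let $V\subseteq K$ have finite dimension $r\ge1$. At a place $v$, the nonzero elements of $V$ take exactly $r$ valuations. Let $s_v(V)$ be their sum. It is at least the sum of the valuations of any basis.

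The classical Plücker formula (see [7, Theorem 1.1]) states that $\sum_v\bigl(s_v(V)-\binom r2\bigr)=(2\mathfrak g-2)\binom r2$. If $V$ has no poles outside a finite set $\Sigma'$, the summands outside $\Sigma'$ are nonnegative. Hence
$$\sum_{v\in\Sigma'}s_v(V)\le(2\mathfrak g-2+|\Sigma'|)\binom r2.\tag{5}$$

*Proof of Lemma 5.2.* Let the cubes be $Q_1,\dots,Q_k$. Constants may depend on $k$ and $X$. The multilinear monomials map $X$ birationally onto a projective curve of degree $\operatorname{per}([0,1]^n)$. The Hilbert function of that curve gives $r(Q_i)=\operatorname{per}(Q_i)+O(1)$.

Choose distinct places $v_1,\dots,v_k\notin\Sigma$, and let $W_i(j)=\{f\in W(Q_i):v_i(f)\ge j\}$. Choose $(j_i)\in\mathbb N^k$ coordinatewise minimal such that the sum of the $W_i(j_i)$ is direct. Identify a nonempty set $G$ of indices with the union of its cubes, and put
$$\mu(G)=\sum_{i\in G}\bigl(\operatorname{per}(Q_i)-j_i\bigr).$$
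Directness and (3) give
$$\mu(G)\le r(G)+O(1)\le\operatorname{per}(G)+O(1).\tag{6}$$

We claim that each index $i$ lies in a set $G$ with
$$\operatorname{per}(G)\le\mu(G)+O(1).\tag{7}$$
If $j_i=0$, take $G=\{i\}$. Otherwise, lowering $j_i$ by one creates a relation $\sum_{l\in G}f_l=0$ among nonzero elements of the spaces, with $i\in G$. Take $G$ minimal. Then any $|G|-1$ of the $f_l$ form a basis of their span $V$.

For $v\in\Sigma$, put $t_{lv}=\max_{Q_l}\langle a_v,\cdot\rangle$. Omitting an index that maximizes $t_{lv}$ gives $s_v(V)\ge\max_{l\in G}t_{lv}-\sum_{l\in G}t_{lv}$. For $l\in G$, a basis containing $f_l$ gives $s_{v_l}(V)\ge j_l-1$. Now (5), with $\Sigma'=\Sigma\cup\{v_l:l\in G\}$, yields (7).

If $G$ and $G'$ intersect, then $\operatorname{per}(G\cup G')+\operatorname{per}(G\cap G')\le\operatorname{per}(G)+\operatorname{per}(G')$. Applying (6) to the intersection shows that (7) passes to the union. After at most $k$ merges, we have a partition into sets $U_j$ that satisfy (7). Then $r(U)\ge\sum_j\mu(U_j)-O(1)\ge\sum_j\operatorname{per}(U_j)-O(1)$. ∎

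*Proof of Lemma 5.3.* Suppose the bound fails for a given $\kappa\ge1$. Choose a nonempty $T\subseteq S$ that maximizes $\operatorname{inv}(T)/|T|^{9/8}$. Put $j=|T|$, $k=\operatorname{inv}(T)$ and $r=j-k$. Then $k>\kappa j^{9/8}D^{-1/8}$, so $2\le j<D$. If $n_0=n$, no two distinct monomials are proportional, so $j\ge3$.

**The set $T$ is clustered.** For $v\in\Sigma$ and $t\in\mathbb Z$, let $T_{v,t}=\{m\in T:v(x^m)\ge t\}$ and $\alpha_{v,t}=|T_{v,t}|/j$. Counting valuations level by level gives
$$s_v(W(T))-\frac rj\sum_{m\in T}v(x^m)\ \ge\ \sum_t\bigl(r(T_{v,t})-r\alpha_{v,t}\bigr)=\sum_t\bigl(k\alpha_{v,t}-\operatorname{inv}(T_{v,t})\bigr).$$
By maximality, each summand is at least $k(\alpha-\alpha^{9/8})\ge k\alpha(1-\alpha)/8$, where $\alpha=\alpha_{v,t}$.

Define the seminorm $\|m\|=\sum_v|\langle a_v,m\rangle|$, and put $\chi=2\mathfrak g-2+|\Sigma|$. Since $|\Sigma|\ge3$, we have $\chi\ge1$. Sum over $v$, using $\sum_vv(x^m)=0$ and (5):
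$$\frac k{16j^2}\sum_{m,m'\in T}\|m-m'\|\le\frac{\chi j^2}2.$$
By averaging and Markov's inequality, some $m_0\in T$ has at least $p=\lceil3j/4\rceil-1\ge j/2$ other points of $T$ within distance $32\chi j^2/k$. This distance is at least one and at most
$$\rho_j=(32\chi/\kappa)\,j\,(D/j)^{1/8}.$$

**Such clusters are unlikely.** For $\rho_j\ge1$, there are $O(\rho_j^{n_0}D^{n-n_0})$ points of $M_D$ within distance $\rho_j$ of a given point. The expected number retained is therefore at most
$$\mu_j=O(\kappa^{-n_0})\,j\,(j/D)^\theta,\qquad\theta=7n_0/8-1.$$
Nondegeneracy gives $p\theta\ge3/2$. For large $\kappa$, the probability that $p$ of these points are retained is at most $(3\mu_j/p)^p\le2^{-j}(j/D)^{3/2}$. The expected number of retained centers $m_0$ is $O(D)$. So the probability of failure is at most
$$\sum_jO(D)\,2^{-j}(j/D)^{3/2}=O(D^{-1/2}).\qquad∎$$
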